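\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Telescoping Proof of Global Convergence\\
for the Inexact General Descent Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Descent methods are often run with gradients that are known only up to a
tolerance. For such methods with general search directions, Macedo and Bueno
proved that the exact and the computed gradients tend to zero, under either
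bounded or diminishing step sizes. The diminishing case is the difficult one,
and its proof follows the classical route of splitting the iterations into
stretches of large and small gradients to reach a contradiction. We replace this
construction by a one-line inequality for the squared norm of the exact gradient.
The whole proof then consists of two telescoping sums. It uses no additional
smoothness, needs the tolerances to be only square-summable, and bounds each
gradient by the tail of a convergent series. The same argument handles tolerances
with both a relative and an absolute part.
\end{abstract}

\section{Introduction}\label{sec:intro}

When an objective function is defined through a numerical simulation, its gradient
is seldom available exactly. In differential equation-constrained optimization, for
instance, it is assembled from state and adjoint systems that are solved only to a
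prescribed accuracy. A convergence theory must then say how much error a descent
method can absorb. For a smooth nonconvex function $f$, iterates $\bz_k$ and step
sizes $t_k$, such a theory has two tasks, namely (a) to show that
$\sum_k t_k\norm{\nabla f(\bz_k)}^2$ is finite, and (b) to deduce that
$\nabla f(\bz_k)\to\mathbf 0$. Task (a) is done by summing a descent inequality.
Task (b) is immediate if the steps stay away from zero. If they vanish and
$\sum_k t_k=\infty$, then (a) by itself gives only a subsequence of gradients
tending to zero.

The standard tool for task (b) is a crossing argument. One supposes that the
gradient norm passes between two positive levels infinitely often, and shows that
the series in (a) cannot pay for all these passages. Bertsekas and
Tsitsiklis~\cite{BT} used it for gradient methods with errors. It has also been
packaged into general statements, such as the lemma on real sequences of Alber,
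Iusem and Solodov~\cite{AIS} and the convergence theorem of Li and
Milzarek~\cite{LM}. These shorten the applications, but the crossings remain in
their proofs. For steps along the negative inexact gradient, Khanh et
al.~\cite[Theorems~3.3 and~4.1]{KLMT} established convergence under absolute and
under relative errors.

Macedo and Bueno~\cite{MB} introduced the Inexact General Descent Method (IGDM),
whose directions are tested against the computed gradient alone. They proved its
global convergence for bounded steps with relative errors, and for diminishing
steps with summable errors. Their later paper~\cite{MB2} adds diminishing steps
with relative errors. Both papers settle task (b) by a crossing lemma; see
\cite[Lemma~4.4]{MB} and \cite[Lemma~5.7]{MB2}.

This paper proves the convergence result of~\cite{MB} in full, with no crossing
argument and no lemma on sequences in its place. The observation is that, in one
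iteration, $\norm{\nabla f}^2$ can fall by at most a constant times the current
term of a series like the one in (a). Task (b) is therefore a second telescoping
sum.

The idea of following the squared gradient norm is not new, and the works closest
to ours in method are \cite{Bottou} and~\cite{BCN}. Bottou~\cite{Bottou} and
Bottou, Curtis and Nocedal~\cite[Corollary~4.12]{BCN} use it for stochastic
gradient methods. They expand $\norm{\nabla f}^2$ to second order, which calls for
more smoothness than \cite{MB} assumes. In continuous time, the counterpart is the
classical fact that $h,h'\in L^2(0,\infty)$ forces $h$ to vanish at infinity.
Farkas and Wegner~\cite{FW} discuss this fact, Tao's variant~\cite{Tao}, and direct
tail estimates for Barb\u{a}lat's lemma. Our contribution is to carry the idea over
to the IGDM, using only the Lipschitz continuity of $\nabla f$ and no expansion.
Our treatment of task (a), and hence of bounded steps, is a condensed form of the
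one in~\cite{MB}. It is proved here so that nothing needs to be quoted.

Section~\ref{sec:conv} describes the method and proves convergence under both
step-size rules. Section~\ref{sec:mixed}, which is not needed for that proof,
extends it to mixed tolerances. Section~\ref{sec:final} closes with some comments
on its scope.

\section{Convergence Theory}\label{sec:conv}

We first fix the setting. We then prove two estimates for a single iteration and
sum them under each step-size rule. All norms are Euclidean.

\subsection{Inexact General Descent Method}

At the point $\bz_k$, the IGDM computes an approximate gradient $\bg_k$ with
tolerance $\delta_k$, selects a direction $\bs_k$, and takes a step of size $t_k$.
The following assumption collects the hypotheses common to the two convergence
theorems of~\cite{MB}, where $f$, $\bg_k$, $c_1$, $c_2$ are written
$\widetilde F$, $\overline\nabla\widetilde F(\bz_k)$, $c_1'$, $c_2'$.

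\begin{assumption}\label{ass}
The function $f:\RR^m\to\RR$ is differentiable and bounded below, and $\nabla f$ is
Lipschitz continuous with constant $L>0$. There are $c_1,c_2>0$ such that, for every
$k\in\NN_0$, we have $\bz_{k+1}=\bz_k+t_k\bs_k$ with $t_k>0$, and
\begin{equation}\label{eq:method}
  \norm{\bg_k-\nabla f(\bz_k)}\le\delta_k,\qquad
  \bg_k^\top\bs_k\le-c_1\norm{\bg_k}^2,\qquad
  \norm{\bs_k}\le c_2\norm{\bg_k}.
\end{equation}
\end{assumption}

Throughout, we write
\[
  a_k=\norm{\nabla f(\bz_k)},\qquad b_k=\norm{\bg_k},\qquad
  K=\tfrac12(L+1)c_2^2 .
\]
The first condition in \eqref{eq:method} gives $|a_k-b_k|\le\delta_k$.

\subsection{Convergence Analysis}

Of the two estimates below, the first is the descent inequality of
\cite[Lemma~4.2]{MB}. The second is the one that replaces the crossing argument.

\begin{lemma}\label{lem:step}
Under Assumption~\ref{ass}, for every $k\in\NN_0$,
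\begin{align}
  f(\bz_k)-f(\bz_{k+1})&\ge t_k(c_1-Kt_k)\,b_k^2-\tfrac12\delta_k^2,
     \label{eq:value}\\
  a_k^2-a_{k+1}^2&\le Lc_2\,t_k\,(a_k^2+b_k^2).
     \label{eq:grad}
\end{align}
\end{lemma}

\begin{proof}
Put $\bd=t_k\bs_k$, so that $\norm{\bd}\le c_2t_kb_k$. For $\theta\in[0,1]$, the
vector $\nabla f(\bz_k+\theta\bd)$ lies within $\delta_k+\theta L\norm{\bd}$ of
$\bg_k$. Hence
\begin{equation}\label{eq:raw}
  f(\bz_{k+1})-f(\bz_k)=\int_0^1\nabla f(\bz_k+\theta\bd)^\top\bd\,d\theta
  \le-c_1t_kb_k^2+\delta_k\norm{\bd}+\tfrac L2\norm{\bd}^2,
\end{equation}
and \eqref{eq:value} follows from
$\delta_k\norm{\bd}\le\frac12\delta_k^2+\frac12\norm{\bd}^2$. For \eqref{eq:grad},
the inequality $x^2-y^2\le2x(x-y)$ and the Lipschitz bound
$a_k-a_{k+1}\le L\norm{\bd}$ give
\[
  a_k^2-a_{k+1}^2\le2a_k(a_k-a_{k+1})\le2Lc_2\,t_k\,a_kb_k
  \le Lc_2\,t_k\,(a_k^2+b_k^2).\qedhere
\]
\end{proof}

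\subsubsection{Convergence under Bounded Step Sizes}

The next statement is the theorem of \cite[Section~4.3.1]{MB}, with the same
constants. It needs only \eqref{eq:value}.

\begin{theorem}\label{thm:bounded}
Let Assumption~\ref{ass} hold with $\delta_k\le\beta\norm{\bg_k}$ for all $k$, where
$0\le\beta<c_1/(c_2\sqrt{L+1})$, and set
\[
  \bar t_1=\frac{c_1-\sqrt{c_1^2-2K\beta^2}}{2K},\qquad
  \bar t_2=\frac{c_1+\sqrt{c_1^2-2K\beta^2}}{2K}.
\]
Suppose that, for some $\gamma>0$, every $t_k$ lies in
$[\bar t_1+\gamma,\bar t_2-\gamma]$. Then $f(\bz_k)$ is nonincreasing,
$\bg_k\to\mathbf 0$, $\nabla f(\bz_k)\to\mathbf 0$, and all limit points of
$(\bz_k)$ are stationary.
\end{theorem}

\begin{proof}
The numbers $\bar t_1,\bar t_2$ are the roots of $t(c_1-Kt)-\beta^2/2$, so
\eqref{eq:value} gives
\[
  f(\bz_k)-f(\bz_{k+1})\ge K(t_k-\bar t_1)(\bar t_2-t_k)\,b_k^2\ge K\gamma^2b_k^2 .
\]
Thus $f(\bz_k)$ is nonincreasing, and it converges because it is bounded below.
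Therefore $b_k\to0$ and $a_k\le(1+\beta)b_k\to0$. Limit points are stationary
because $\nabla f$ is continuous.
\end{proof}

\subsubsection{Convergence under Diminishing Step Sizes}

We come to the main case. The theorem of \cite[Section~4.3.2]{MB} assumes
$\sum_k t_k^2<\infty$, $\sum_k t_k=\infty$ and $\sum_k\delta_k<\infty$. These
conditions imply \eqref{eq:dim} below, and the conclusions are the same.

\begin{theorem}\label{thm:dim}
Let Assumption~\ref{ass} hold, and suppose that
\begin{equation}\label{eq:dim}
  t_k\to0,\qquad\sum_{k=0}^\infty t_k=\infty,\qquad
  \sum_{k=0}^\infty\delta_k^2<\infty .
\end{equation}
Then $\nabla f(\bz_k)\to\mathbf 0$, $\bg_k\to\mathbf 0$, and all limit points of
$(\bz_k)$ are stationary.
\end{theorem}

\begin{proof}
For large $k$ we have $c_1-Kt_k\ge c_1/2$. Since $f$ is bounded below and
$\sum_k\delta_k^2<\infty$, summing \eqref{eq:value} gives $\sum_k t_kb_k^2<\infty$.
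As $a_k^2\le2b_k^2+2\delta_k^2$ and $(t_k)$ is bounded, we obtain
\begin{equation}\label{eq:series}
  \sum_{k=0}^\infty t_k\,(a_k^2+b_k^2)<\infty .
\end{equation}

Because $\sum_k t_k=\infty$, this forces $\liminf_n a_n=0$. Sum \eqref{eq:grad}
over the indices $k,\dots,n-1$, and let $n\to\infty$ along a subsequence on which
$a_n\to0$. The result is
\begin{equation}\label{eq:tail}
  a_k^2\le Lc_2\sum_{j=k}^\infty t_j\,(a_j^2+b_j^2),\qquad\forall k\in\NN_0 .
\end{equation}
The sum on the right is a tail of \eqref{eq:series}, so $a_k\to0$. Then
$b_k\le a_k+\delta_k\to0$, and limit points are stationary because $\nabla f$ is
continuous.
\end{proof}

\begin{remark}
The crossing lemma of~\cite{MB} follows the computed gradients, and its bound on
$\norm{\bg_{k+1}-\bg_k}$ contains $\delta_k+\delta_{k+1}$. This is why it needs
summable tolerances. Inequality \eqref{eq:grad} follows the exact gradient, which
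changes only when the iterate moves, and no tolerance appears in it.
\end{remark}

\begin{remark}
The second-order expansion used in \cite{Bottou,BCN} is not available under
Assumption~\ref{ass}. The Huber function is $1$-smooth and nonnegative, but its
squared derivative $\min\{z^2,1\}$ is not differentiable.
\end{remark}

\section{Mixed Gradient Errors}\label{sec:mixed}

The passage from \eqref{eq:series} to \eqref{eq:tail} used only \eqref{eq:grad} and
$\sum_k t_k=\infty$. It therefore applies to any rule for the tolerances under
which \eqref{eq:series} holds. As an illustration, we allow a relative and an
absolute error together, with steps that need neither vanish nor stay away from
zero. For $\varepsilon_k=0$ and $t_k\to0$, the result is
\cite[Theorem~5.8]{MB2}.

\begin{theorem}\label{thm:mixed}
Let Assumption~\ref{ass} hold with $\delta_k\le\beta\norm{\bg_k}+\varepsilon_k$ for
all $k$, where $0\le\beta<1$ and $\varepsilon_k\ge0$. Suppose that
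\[
  \limsup_{k\to\infty}t_k<\frac{2(c_1-c_2\beta)}{Lc_2^2},\qquad
  \sum_{k=0}^\infty t_k=\infty,\qquad
  \sum_{k=0}^\infty t_k\varepsilon_k^2<\infty .
\]
Then $\nabla f(\bz_k)\to\mathbf 0$. If also $\varepsilon_k\to0$, then
$\bg_k\to\mathbf 0$.
\end{theorem}

\begin{proof}
Choose $\mu>0$ such that $c_1-c_2\beta-\frac12Lc_2^2t_k\ge2\mu$ for all large $k$.
For these $k$, inequality \eqref{eq:raw} and $\norm{\bd}\le c_2t_kb_k$ give
\[
  f(\bz_k)-f(\bz_{k+1})\ge t_k\bigl(2\mu b_k^2-c_2\varepsilon_kb_k\bigr)
  \ge\mu\,t_kb_k^2-\frac{c_2^2}{4\mu}\,t_k\varepsilon_k^2 .
\]
Summing shows that $\sum_k t_kb_k^2<\infty$. Since $a_k\le2b_k+\varepsilon_k$, we
get \eqref{eq:series}, and hence \eqref{eq:tail} and $a_k\to0$ as before. The last
claim follows from $(1-\beta)b_k\le a_k+\varepsilon_k$.
\end{proof}

\begin{remark}
The strict bound on the steps cannot be relaxed to allow equality. Take
$f(z)=Lz^2/2$ on $\RR$, $g_k=Lz_k/(1-\beta)$ and $s_k=-g_k$, so that $c_1=c_2=1$ and
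$\varepsilon_k=0$ are admissible. The step $t_k=2(1-\beta)/L$ then gives
$z_{k+1}=-z_k$.
\end{remark}

\section{Final Remarks and Future Research}\label{sec:final}

Global convergence of the IGDM follows from two inequalities for a single
iteration. Summing the one for $f$ produces a convergent series, and summing the
one for $\norm{\nabla f}^2$ bounds every squared gradient norm by a multiple of its
tail. No threshold levels or interlaced index sequences are needed, and no prior
bound on the iterates or the gradients.

The argument is deterministic and relies on the Lipschitz continuity of the
gradient. Random errors of mean zero and constant variance are not covered, since
\eqref{eq:grad} ignores cancellation between steps and the series
\eqref{eq:series} may then diverge. It would be of interest to find an equally
short proof in that setting without assuming further smoothness.

\begin{thebibliography}{10}

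\bibitem{AIS}
Ya.~I. Alber, A.~N. Iusem and M.~V. Solodov,
On the projected subgradient method for nonsmooth convex optimization in a Hilbert
space, \emph{Math. Program.} \textbf{81} (1998), 23--35.

\bibitem{BT}
D.~P. Bertsekas and J.~N. Tsitsiklis,
Gradient convergence in gradient methods with errors,
\emph{SIAM J. Optim.} \textbf{10} (2000), 627--642.

\bibitem{Bottou}
L.~Bottou, Online learning and stochastic approximations, in D.~Saad (ed.),
\emph{On-Line Learning in Neural Networks}, Cambridge University Press, 1998.

\bibitem{BCN}
L.~Bottou, F.~E. Curtis and J.~Nocedal,
Optimization methods for large-scale machine learning,
\emph{SIAM Rev.} \textbf{60} (2018), 223--311.

\bibitem{FW}
B.~Farkas and S.-A. Wegner, Variations on Barb\u{a}lat's lemma,
arXiv:1411.1611 (2014).

\bibitem{KLMT}
P.~D. Khanh, H.-C. Luong, B.~S. Mordukhovich and D.~B. Tran,
Fundamental convergence analysis of sharpness-aware minimization,
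\emph{NeurIPS} 2024, arXiv:2401.08060.

\bibitem{LM}
X.~Li and A.~Milzarek,
A unified convergence theorem for stochastic optimization methods,
\emph{NeurIPS} 2022, arXiv:2206.03907.

\bibitem{MB}
H.~G. Macedo and L.~F. Bueno,
An inexact general descent method with applications in differential
equation-constrained optimization, arXiv:2510.17581 (2025).

\bibitem{MB2}
H.~G. Macedo and L.~F. Bueno,
Inexact adjoint gradients and directional tolerances for full-potential airfoil
optimization, arXiv:2605.17599 (2026).

\bibitem{Tao}
G.~Tao, A simple alternative to the Barb\u{a}lat lemma,
\emph{IEEE Trans. Automat. Control} \textbf{42} (1997), 698.

\end{thebibliography}
\end{document}
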